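# The Optimal Incentive Gap of Local Anonymous Games for Sensor Reliability Evaluation without the Ground Truth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yazidi, Hammer, Samouylov and Herrera-Viedma designed a game whose only pure Nash equilibria separate reliable from unreliable sensors. We ask how robust this uniqueness can be made. The incentive gap of a game is the largest gain that some sensor is guaranteed to have available at every wrong partition. Consider $N$ sensors with independent symmetric errors, two fixed reliability levels and a uniform binary truth. Let $\kappa<1/2$ be the probability that a reliable and an unreliable sensor agree. We study anonymous rewards in $[0,1]$, computed from one round of readings, that keep both labelings of the correct partition in equilibrium for all reliability levels. The original game has gap $\Theta(1/N)$. Among rules that likewise use only the readings of a sensor's own group, we prove that the optimal gap is $\Theta((\ln N/N)^{\kappa})$. A single rule attains this order without knowing the reliabilities, and it has no wrong pure equilibrium for any $N$. If the readings of both groups may be used, the gap is still $O(N^{-\kappa/5})$.**

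***Index Terms*—Unreliable Sensors, Anonymous Games, Approximate Equilibria, Impossibility Results.**

## I. Introduction

A fusion system needs to know which of its sensors to trust. When the truth is never revealed, this has to be inferred from the way the sensors agree with one another. The learning schemes of [2], [3] do so under the condition that the population is right more often than wrong. Yazidi et al. [1] removed that condition by means of a game. Each sensor joins one of two groups and is paid the fraction of its companions that share its reading. Theorems 3 and 4 of [1] show that the pure Nash equilibria are exactly the two labelings of the correct partition, whatever the reliabilities and the numbers of sensors of each type. The problem was later approached through replicator dynamics [4].

As far as we know, none of these works measures how far a wrong partition is from being an equilibrium. This matters because sensors estimate their utilities from noisy samples and may pay a cost to change groups. The uniqueness proof in [1] rests on the effect of removing one sensor from a group average, which is of order $1/N$. At that tolerance, a partition that misplaces half of the sensors can be stable.

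In this paper, we determine how much a better reward can help. A natural guess for the limit is $N^{-1/2}$. Small influence of one player on another yields approximate pure equilibria [5], and noise reduces this influence to order $N^{-1/2}$ in anonymous games [6]. The guess is wrong: the optimal exponent depends on the sensors, and it equals the probability that two sensors of opposite types agree.

Payments that exclude unwanted equilibria have also been designed in peer prediction [7], where the players choose reports rather than groups. Our analytic tools come from ill-posed problems. The impossibility proof adapts the classical stability estimate for the backward heat equation [8]. The construction uses a high-frequency perturbation, as lower bounds for deconvolution do [9]. Related interpolation arguments give noise-dependent exponents in population recovery [10], [11].

Fix correctness probabilities $0<p_U<1/2<p_R<1$ and put
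$$\kappa=p_Rp_U+(1-p_R)(1-p_U).$$
We consider anonymous one-round rewards in $[0,1]$ and a uniform truth. A rule is *sound* if it satisfies Theorem 3 of [1] for all reliability levels, and *local* if it uses only the readings of the sensor's own group. Our contributions are the following.

- The rule of [1], which is sound and local, has gap $\Theta(1/N)$ (Theorem 1).
- Every sound local rule has gap $O((\ln N/N)^\kappa)$ (Theorem 2).
- Every sound rule, local or not, has gap $O(N^{-\kappa/5})$ (Theorem 3).
- One local rule satisfies both Theorems 3 and 4 of [1] for all $N$ and all such $p_R,p_U$, and has gap $\Omega((\ln N/N)^\kappa)$ (Theorem 4). Hence Theorem 2 is tight, including its logarithm.

Section II collects the analytic tools and Section III states the model. Section IV contains the construction and the proofs. Section V gives examples, and Section VI concludes.

## II. Gaussian Approximation and Smoothing

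We write $\phi_t$ for the centered Gaussian density with variance $t$ in each coordinate. Besides the inequalities of Hoeffding and Berry–Esseen, we use two known facts.

**Fact 1** ([12, Ch. 7]; see also [13]). *A sum of independent Bernoulli variables with variance $\sigma^2$ is within total variation distance $C/\sigma$ of a Gaussian with the same mean and variance, rounded to the nearest integer. The constant $C$ is absolute.*

**Fact 2** (Chebyshev; see [14]). *If a real polynomial of degree at most $m$ is bounded in absolute value by $1$ on $[-1,0]$, then it is bounded by $(3+2\sqrt2)^m\le 6^m$ on $[-1,1]$.*

The next lemma limits how much Gaussian smoothing can hide.

**Lemma 1.** *Fix $s\in(0,1)$ and $C_0>0$. Let $h:\mathbb R\to[-1,1]$ be measurable, let $H=h*\phi_1$, and suppose that $|H(z)|\le C_0(1+|z|)/\sqrt N$ for all $z$. For large $N$, with $C$ depending only on $s$ and $C_0$:*

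*(a)* $|(h*\phi_{1-s})(0)|\le C(\ln N/N)^{(1-s)/2}$.

*(b)* $|H^{(k)}(0)|\le C(\ln N)^{1+k/2}/\sqrt N$ *for* $0\le k\le\frac12\ln N$.

*Proof.* Let $\omega\ge1$ and $\chi(\zeta)=1/(1+e^{(\zeta^2-\omega^2)/2})$. Then $|\chi'|\le|\zeta|\chi$ and $|\chi''|\le(1+\zeta^2)\chi$. Given a Schwartz function $J$, define $K$ by the Fourier transform $\hat K=\hat J e^{\zeta^2/2}\chi$. Then $J=K*\phi_1+e^{-\omega^2/2}K$, so
$$\int hJ=\int HK+e^{-\omega^2/2}\int hK .$$
Put $\|K\|_*=\|\hat K\|_2+\omega^{-2}\|\hat K''\|_2$. Cauchy–Schwarz with weight $1+z^2/\omega^2$ and Plancherel's theorem give $\int(1+|z|/\omega)|K|\le C\sqrt\omega\,\|K\|_*$. Therefore
$$\Big|\int hJ\Big|\le C\Big(\frac{\omega}{\sqrt N}+e^{-\omega^2/2}\Big)\sqrt\omega\,\|K\|_*. \tag{1}$$

For (a), take $J=\phi_{1-s}$ and $\omega^2=\ln(N/\ln N)$, so that $\omega/\sqrt N\le e^{-\omega^2/2}$. With $c=\min(s,1-s)/2$,
$$\hat K=e^{s\zeta^2/2}\chi\le e^{s\omega^2/2}e^{-c\omega\,||\zeta|-\omega|},\qquad |\hat K''|\le C(1+\zeta^2)\hat K .$$
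Hence $\|K\|_*\le Ce^{s\omega^2/2}/\sqrt\omega$, and (1) is at most $Ce^{-(1-s)\omega^2/2}$.

For (b), take $J=\phi_1^{(k)}$ and $\omega^2=\ln N$, so that $|\int hJ|=|H^{(k)}(0)|$. Write $\max(|\zeta|,\omega)=\omega+t$. Since $k\le\omega^2/2$,
$$|\hat K|\le(\omega+t)^k\chi\le\omega^ke^{-\omega t/2},\qquad |\hat K''|\le C(\omega+t)^{k+2}\chi .$$
Thus $\|K\|_*\le C\omega^{k+1/2}$, and (1) is at most $C\omega^{k+2}/\sqrt N$. □

## III. Modeling the Problem

We use the model of [1], with readings coded as signs. The truth $T$ is uniform on $\{-1,1\}$. Sensor $i$ reads $x_i=T\xi_i$, where the signs $\xi_i$ are independent of each other and of $T$. Its *bias* $b_i=\mathbf E\xi_i$ equals $\alpha=2p_R-1$ if it is reliable and $-\beta=2p_U-1$ if it is unreliable. We assume that $\alpha,\beta\in(0,1)$ and that both types are present. With $s=\alpha\beta$ and $d=\alpha-\beta$,
$$\kappa=\frac{1-s}{2},\qquad b_i^2=s+d\,b_i . \tag{2}$$

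Each sensor chooses a group $a_i\in\{0,1\}$. Seen from sensor $i$, let $n_k$ be the number of *other* sensors in group $k$, and let $S_k$ be the sum of their readings. A *rule* is a function
$$r(a_i,x_i,n_0,n_1,S_0,S_1)\in[0,1],$$
and the utility $u_i$ is its expectation. Rules are thus anonymous, but they may depend on $N$ and may treat the two groups differently. Randomized rewards are covered by taking their means. A rule is *local* if it does not depend on $S_{1-a_i}$. The rule of [1] pays $\frac12(1+x_iS_{a_i}/n_{a_i})$, or $1$ if $n_{a_i}=0$.

A profile is *perfect* if its groups are the two types, in either order. A rule is *sound* if both perfect profiles are Nash equilibria for all $\alpha,\beta$ and all assignments of types. It is *exact* if, in addition, there is never another pure equilibrium.

For given $\alpha,\beta$, the *incentive gap* is
$$\gamma_N(r)=\min_{\text{types}}\ \min_{a\text{ not perfect}}\ \max_i\,\big[u_i(1-a_i,a_{-i})-u_i(a)\big].$$
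Every pure approximate equilibrium with tolerance below $\gamma_N(r)$ is perfect, and this fails for some population at any larger tolerance.

Constants in asymptotic statements may depend on $\alpha$ and $\beta$ unless they are called absolute. They never depend on the rule.

## IV. Solution: The Optimal Incentive Gap

### A. Construction of the reward rule

The hard case is a mixed group whose biases cancel. The sum of $n$ such readings has mean near $0$ and variance near $n(1-s)$. A homogeneous group of very weak sensors has almost the same mean but variance near $n$, and soundness forbids breaking it up. A rapidly oscillating function of the sum tells the two apart, because the larger variance damps it more strongly.

Let $n_*$ be a large absolute constant and $c_*>0$ a small one. For $n\ge n_*$, put
$$\epsilon=\sqrt{\frac{\ln n}{n}},\quad \omega^2=2\ln\frac1\epsilon,\quad \theta=\frac{\omega}{\sqrt n},\quad \delta=\frac1{\omega\sqrt n},\quad L=6n\epsilon .$$
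Let $\psi(z)=\max(-1,\min(1,z/L))$. For a real vector $v$, define $\Pi_v(\eta)=\prod_j(1+\mathrm i\eta v_j)$ and
$$W(v)=\epsilon\,\mathrm{Re}\big[\Pi_v(\theta+\delta)-2\Pi_v(\theta)+\Pi_v(\theta-\delta)\big].$$
The function $W$ is symmetric, even, and affine in each coordinate.

The rule $r^*$ pays $\frac12+\frac\rho6$, where the *score* $\rho$ is $0$ in group 0. A sensor $i$ in group 1, whose $n$ companions have readings $x=(x_j)$ with sum $S$, scores
$$\rho=\begin{cases}1,&n=0,\\ x_i\,\mathrm{sgn}\,S,&1\le n<n_*,\\ x_i\,\mathrm{sgn}\,S+\dfrac1n\displaystyle\sum_j\Big(x_i-\frac{x_j}4\Big)\psi(S-x_j)-c_*W(x),&n\ge n_*,\end{cases} \tag{3}$$
where $\mathrm{sgn}\,0=0$. Lemma 3 below gives $|W|\le12$, so the reward lies in $[0,1]$. The rule is local and uses none of $N$, $\alpha$, $\beta$. It is unchanged when all readings are negated, so its utilities do not depend on the distribution of $T$.

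### B. Theoretical results: limits on every rule

Split the sensors into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Assign the types so that the biases in each group sum to at most $1$ in absolute value. This is possible because changing one type changes the sum by less than $2$. We call the result the *balanced profile*. Its groups have the same composition up to $O(1)$, so it differs from each perfect profile in $N/2+O(1)$ places.

**Theorem 1.** *The rule of [1] has gap $\Theta(1/N)$.*

*Proof.* A sensor whose companions have mean bias $\mu$ has utility $\frac12(1+b_i\mu)$. In the balanced profile all such means are $O(1/N)$, which gives the upper bound.

Every imperfect profile has a group $G$ containing both types. If the other group is empty, moving there gains at least $(1-\max(\alpha,\beta))/2$. Otherwise, average the gains of a reliable and an unreliable member of $G$, with weights $\beta/(\alpha+\beta)$ and $\alpha/(\alpha+\beta)$. The other group's mean cancels, and the average equals $s/(2(|G|-1))$. □

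Before treating general rules, we translate soundness into a statement about Gaussian smoothing.

**Lemma 2.** *For every sound rule and every sensor $i$ in the balanced profile, there is a measurable $\tilde f:\mathbb R^2\to[-1,1]$ such that $F=\tilde f*\phi_1$ satisfies*
$$|F(y)|\le C(1+|y|)/\sqrt N\qquad\text{whenever }y_0y_1\le0, \tag{4}$$
*and*
$$u_i(1,a_{-i})-u_i(0,a_{-i})=(\tilde f*\phi_{1-s})(0)+O(N^{-1/2}). \tag{5}$$
*For a local rule, $\tilde f$ is a function of $y_0$ plus a function of $y_1$.*

*Proof.* Fix the counts $n_0,n_1\ge N/2-2$ seen by $i$. Let $D(x_i,S_0,S_1)$ be the reward in group 1 minus the reward in group 0. Since $T$ is uniform, we may average $D$ with $D(-x_i,-S_0,-S_1)$ and then compute expectations with $T=1$. The averaged function has the form
$$f(S_0,S_1)+x_i\,g(S_0,S_1),$$
where $|f|,|g|\le1$ and $g$ is odd. The utility difference is $\mathbf Ef+b_i\mathbf Eg$.

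Consider first another population, in which all other sensors in group $k$ have bias $\mu_k$, with $\mu_0\mu_1<0$. Giving $i$ the bias $\mu_k$ and placing it in group $k$ produces a perfect profile. Soundness therefore yields
$$\mathbf Ef+\mu_1\mathbf Eg\ge0\ge\mathbf Ef+\mu_0\mathbf Eg .$$
Hence $|\mathbf Ef|\le|\mu_0|+|\mu_1|$. By continuity this also holds when $\mu_0\mu_1=0$.

Define $\tilde f(y)$ and $\tilde g(y)$ by evaluating $f$ and $g$ at the points of $\{-n_k,-n_k+2,\dots,n_k\}$ nearest to $\sqrt{n_k}\,y_k$. We apply Fact 1 to each group. We also use that the total variation distance between Gaussians is Lipschitz in their means and variances when the variances are bounded away from zero.

Take $\mu_k=y_k/\sqrt{n_k}$. If both $|\mu_k|\le1/2$, then $S_k/\sqrt{n_k}$ has mean $y_k$ and variance $1-\mu_k^2$. Thus
$$|\mathbf Ef-F(y)|\le C(N^{-1/2}+\mu_0^2+\mu_1^2),$$
which proves (4). If some $|\mu_k|>1/2$, then (4) follows from $|F|\le1$.

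In the balanced profile, (2) shows that $S_k/\sqrt{n_k}$ has mean $O(N^{-1/2})$ and variance $1-s+O(1/N)$. Up to $O(N^{-1/2})$, the expectations $\mathbf Ef$ and $\mathbf Eg$ are therefore $(\tilde f*\phi_{1-s})(0)$ and $(\tilde g*\phi_{1-s})(0)$. The latter vanishes because $\tilde g$ is odd almost everywhere. This proves (5).

For a local rule, $D$ is a function of $(x_i,S_1)$ minus a function of $(x_i,S_0)$. This gives the last claim. □

**Theorem 2.** *Every sound local rule has gap $O((\ln N/N)^\kappa)$. In fact, no sensor can gain more than this by leaving the balanced profile.*

*Proof.* Put $h(z)=\tilde f(z,z)$. Since $\tilde f$ is a sum of two functions of one variable,
$$(h*\phi_1)(z)=F(z,0)+F(0,z)-F(0,0),\qquad (h*\phi_{1-s})(0)=(\tilde f*\phi_{1-s})(0).$$
By (4), Lemma 1(a) applies to $h$. The claim follows from (5), since $\kappa<1/2$. □

**Theorem 3.** *Every sound rule has gap $O(N^{-\kappa/5})$, again witnessed by the balanced profile.*

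*Proof.* Expand $\tilde f$ in the orthonormal Hermite basis of $L^2(\phi_1)$, with coefficients $c_{jk}$. Then $\sum c_{jk}^2\le1$ and
$$F(y)=\sum_{j,k}c_{jk}\,\frac{y_0^jy_1^k}{\sqrt{j!\,k!}} .$$
Let $F_{2m}$ be the homogeneous part of degree $2m$, and let $e_m=\mathbf EF_{2m}(Y)$ for a standard Gaussian $Y$ in the plane. Under $\phi_{1-s}$, the monic Hermite polynomial of degree $2j$ has mean $(-s)^j(2j-1)!!$, and those of odd degree have mean zero. Since $\phi_{1-s}/\phi_1$ is bounded, we may integrate term by term:
$$(\tilde f*\phi_{1-s})(0)=\sum_{m\ge0}(-s)^me_m . \tag{6}$$

Put $m_*=\frac1{10}\ln N$. Cauchy–Schwarz and the identity $\sum_{j+k=m}\binom{2j}{j}\binom{2k}{k}=4^m$ give $|e_m|\le1$. As $s\le e^{-2\kappa}$, the terms of (6) with $m>m_*$ contribute $O(N^{-\kappa/5})$.

Now let $m\le m_*$, and let $y$ be a unit vector with $y_0y_1\le0$. Integrating out the direction orthogonal to $y$ shows that $z\mapsto F(zy)$ equals $h*\phi_1$ for some $|h|\le1$. By (4) and Lemma 1(b),
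$$|F_{2m}(y)|\le\frac{C(\ln N)^{m+1}}{(2m)!\,\sqrt N}. \tag{7}$$

Averaging $F_{2m}(y_0,y_1)$ with $F_{2m}(y_1,y_0)$ preserves both $e_m$ and (7). On the unit circle, the average is a polynomial of degree at most $m$ in $2y_0y_1$. By Fact 2, it is bounded on the whole circle by $6^m$ times the right side of (7). Using $\mathbf E|Y|^{2m}=2^mm!$ and $\binom{2m}{m}\ge4^m/(2m+1)$, we obtain
$$|e_m|\le\frac{C\ln^2N}{\sqrt N}\cdot\frac{(30m_*)^m}{m!}.$$
Finally,
$$\sum_{m\le m_*}\frac{(30s\,m_*)^m}{m!}\le(30e^{-2\kappa})^{m_*}e^{m_*}\le N^{0.45-\kappa/5}.$$
These terms therefore also contribute $O(N^{-\kappa/5})$ to (6), and (5) completes the proof. □

### C. Theoretical results: optimality of the construction

Unless stated otherwise, the $o(1)$ terms in this subsection tend to zero as $n\to\infty$, uniformly in all biases. We take $n_*$ large enough for the finitely many estimates below. None of these requirements on $n_*$ involves $c_*$.

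For a bias vector $v$, let $S_v$ be a sum of independent signs with means $v_j$, and write
$$Z_v=\sum_jv_j,\quad Q_v=\sum_jv_j^2,\quad M(v)=\mathbf E\,\mathrm{sgn}\,S_v,\quad \Psi(v)=\mathbf E\psi(S_v).$$
Let $V(t;v)$ be the expected score in group 1 of a sensor with bias $t$ and companions $v$. For $1\le n<n_*$ it equals $tM(v)$. For $n\ge n_*$,
$$V(t;v)=tM(v)+\frac1n\sum_j\Big(t-\frac{v_j}4\Big)\Psi(v_{-j})-c_*W(v). \tag{8}$$
In both cases $V(-t;-v)=V(t;v)$. The functions $M$ and $\Psi$ are nondecreasing in each coordinate.

**Lemma 3.** *Let $n\ge n_*$, and let $v$ have at most $n$ entries, all in $[-1,1]$.*

*(i) If $|\eta-\theta|\le\delta$, then $\frac13\le|\Pi_v(\eta)|\,\epsilon^{Q_v/n}\le3$. Consequently,*
$$|W(v)|\le12\epsilon^{1-Q_v/n}\le12(\epsilon+Q_v/n).$$

*(ii) $W(v)=\epsilon\delta^2\,\mathrm{Re}\,\Pi_v''(\eta)$ for some $\eta$ with $|\eta-\theta|\le\delta$. Moreover, $\epsilon\delta^2\le7/(nL)$.*

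*(iii) Let $\tau=n^{-3}$. If $|Z_v|\le L/2$, then $1-\tau\le L\,\partial_j\Psi(v)\le1$ for all $j$, and $|L\Psi(v)-Z_v|\le\tau\sum_j|v_j|$.*

*(iv) If $Z_v$ exceeds an absolute constant and $Q_v<n$, then $M(v)\ge\frac13\min(1,Z_v/\sqrt{n-Q_v})$.*

*Proof.* (i) We have $\ln|\Pi_v(\eta)|=\eta^2Q_v/2+o(1)$ and $|n\eta^2-\omega^2|\le2+o(1)$. The last inequality is the weighted AM–GM inequality.

(ii) Apply the mean value theorem for second differences, and note that $\epsilon\delta^2nL=6\ln n/\omega^2\to6$.

(iii) We have $\partial_j\Psi(v)=\frac12\mathbf E[\psi(S'+1)-\psi(S'-1)]$, where $S'=S_{v_{-j}}$. Half of the bracket lies in $[0,1/L]$, and it equals $1/L$ unless $|S'|>L-1$. By Hoeffding's inequality, that event has probability at most $2e^{-(L/2-2)^2/(2n)}\le\tau$. Integrating along the segment from $0$ to $v$ gives the second claim.

(iv) Let $\sigma^2=\mathrm{Var}\,S_v\le n-Q_v$. If $Z_v\ge2\sigma$, Chebyshev's inequality gives $M(v)\ge1/2$. Otherwise, Berry–Esseen and the concavity of the normal distribution function on $[0,2]$ give $M(v)\ge(0.47Z_v-C)/\sigma$ with $C$ absolute. □

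We first show that a homogeneous group attracts its own type and repels the other.

**Lemma 4.** *Let $v=(\mu,\dots,\mu)$ have $n\ge1$ entries, with $0<|\mu|<1$. Then $V(\mu;v)\ge\mu^2$, and $V(t;v)\le t\mu$ whenever $t\mu<0$.*

*Proof.* We may assume $\mu>0$. Majority vote with fair tie-breaking is the Bayes estimate of $T$, so it is at least as accurate as one sensor. Hence $M(v)\ge\mu$, which settles the case $n<n_*$.

For $n\ge n_*$, put $\Psi_0=\Psi(v_{-1})$. Lemma 3(iii) and monotonicity give $\Psi_0\ge\frac17\min(1,\mu/\epsilon)$. If $\mu\ge\epsilon$, part (i) gives $|W(v)|\le24\mu$. If $\mu\le\epsilon$, then $|\Pi_v''|\le n^2\mu^2|\Pi_v|\le4n^2\mu^2$, and part (ii) gives $|W(v)|\le5\mu^2/\epsilon$.

In both cases $|W(v)|\le168\mu\Psi_0$. For $c_*\le1/672$, equation (8) then gives
$$-\tfrac12\mu\Psi_0\le V(t;v)-t\,(M(v)+\Psi_0)\le0,$$
and both claims follow. □

The main step is that a mixed group always contains a member who prefers to leave.

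**Lemma 5.** *Suppose that group 1 has $n+1$ members and contains both types. Then some member has negative expected score. Moreover, for fixed $\alpha,\beta$ there is $c>0$ such that, for all large $n$ and every such group, some member has expected score at most $-c(\ln n/n)^\kappa$.*

*Proof.* Remove one member of each type, and let $w$ list the remaining $n-1$ biases. Write $Z=Z_w$, $Q=Q_w$ and $q=Q/n$. Negating all biases only exchanges the roles of $\alpha$ and $\beta$, so we may assume $Z\ge0$. By (2),
$$Q=(n-1)s+dZ,\qquad q\le\beta+Z/n. \tag{9}$$

The two removed members have expected scores $V_R=V(\alpha;(w,-\beta))$ and $V_U=V(-\beta;(w,\alpha))$. Write $V(t;v)=A(v)+tB(v)$, and let $B'$ be the slope of the affine function $z\mapsto B(w,z)$. Since $A$ is also affine in its last coordinate,
$$\bar V:=\frac{\beta V_R+\alpha V_U}{\alpha+\beta}=A(w,d)-sB'. \tag{10}$$
This is a quantitative form of the comparison used in Theorem 4 of [1].

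If $n<n_*$, then $A=0$ and $B'=\frac12\mathbf E[\mathrm{sgn}(S_w+1)-\mathrm{sgn}(S_w-1)]>0$, so $\bar V<0$.

Now let $n\ge n_*$. Since $|\Psi(v_{-j})-\Psi(v)|\le1/L$, equation (8) gives, for $v=(w,\alpha)$,
$$V_U\le-\beta M(v)-\Big(\beta+\frac{Z_v}{4n}\Big)\Psi(v)+\frac2L+c_*|W(v)|. \tag{11}$$

*a) Case 1: $Z\ge L/3$.* Here $Z/n\ge2\epsilon$. Hoeffding's inequality gives $\mathbf P(S_v<L/6)\le n^{-1/2}$, so $M(v)\ge0$ and $\Psi(v)\ge1/7$. Lemma 3(i) and (9) give $|W(v)|\le24(\beta+Z/n)$. Also, $2/L=o(\epsilon)$. For small $c_*$, (11) yields
$$V_U\le-\Big(\frac1{28}-o(1)-24c_*\Big)\Big(\beta+\frac Zn\Big)\le-\frac\beta{60}.$$

In the remaining cases $Z<L/3$. We prepare two formulas for them. Put $v^\circ=(w,d)$ and
$$\mathcal E=Z^2+Q+(n-1)s>0 .$$
By (9), and since $|dw_j|\le w_j^2+s$ by (2),
$$\sum_{j\ne k}v^\circ_jv^\circ_k=Z^2+Q-2(n-1)s,\qquad \sum_{j\ne k}|v^\circ_jv^\circ_k|\le(n+1)\mathcal E .$$
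Lemma 3(iii) applies to each $v^\circ_{-j}$, and it also gives $B'\ge(1-\tau)(n-1)/(nL)$. Substituting in (10),
$$\begin{aligned}nL\big(\bar V+c_*W(v^\circ)\big)&\le-\frac{Z^2+Q}4-\Big(\frac12-\tau\Big)(n-1)s+\frac{\tau(n+1)\mathcal E}4\\&\le-\frac{\mathcal E}5 .\end{aligned} \tag{12}$$

Next, let $\lambda=\Pi_w'/\Pi_w$. Then
$$\lambda(\eta)=\sum_j\frac{\mathrm iw_j}{1+\mathrm i\eta w_j}=\mathrm iZ+\sum_j\frac{\eta w_j^2}{1+\mathrm i\eta w_j}.$$
For $\eta>0$ this gives $|\lambda|\le Z+\eta Q$, $|\lambda-\eta Q|\le Z+\eta^2Q$ and $|\lambda'|\le Q$. Furthermore,
$$\Pi_{v^\circ}''=\Pi_w\cdot\big[(\lambda^2+\lambda')(1+\mathrm i\eta d)+2\mathrm id\lambda\big]. \tag{13}$$
We evaluate (13) at the point $\eta=(1+o(1))\theta$ supplied by Lemma 3(ii) for $v^\circ$. Note that $\theta^2Q=\omega^2q$.

*b) Case 2: $\omega^2q\le10$.* Here $|\Pi_w|\le3e^5$ and $\eta^2Q\le11$, so $|\lambda|^2\le2Z^2+22Q$. By (9), $|d\lambda|\le|d|Z+Q\le2\mathcal E$. Thus (13) and Lemma 3(ii) give $|W(v^\circ)|\le C\mathcal E/(nL)$ with $C$ absolute. For $c_*<1/(5C)$, inequality (12) gives $\bar V<0$.

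*c) Case 3: $\omega^2q>10$ and $\theta Z\le1$.* Now
$$\Big|\frac{\lambda}{\eta Q}-1\Big|\le\frac1{10}+o(1),\qquad \frac{|\lambda'|}{(\eta Q)^2}\le\frac1{10}+o(1),\qquad \frac1{\eta Q}=o(1).$$
The bracket in (13) is therefore $(\eta Q)^2(1+z)$ with $|z|\le0.31+o(1)$. The argument of $\Pi_w$ is
$$\sum_j\arctan(\eta w_j)=\eta Z+O(n\eta^3),$$
which is at most $1+o(1)$ in absolute value. Since $\cos1>0.54$,
$$\mathrm{Re}\,\Pi_{v^\circ}''\ge0.22\,|\Pi_w|(\eta Q)^2 .$$
We have $\delta\eta Q=(1+o(1))q$, so Lemma 3(i) and (ii) give $W(v^\circ)\ge q^2\epsilon^{1-q}/15$. By (12),
$$\bar V\le-c_*q^2\epsilon^{1-q}/15 .$$

*d) Case 4: $\omega^2q>10$ and $\theta Z>1$.* We return to (11). By (9), $\beta\ge q-2\epsilon\ge q/2$. Lemma 3(iii) gives $\Psi(v)\ge(Z-1)/L$, and
$$\beta(Z-1)\ge5(1/\theta-1)/\omega^2\ge2 .$$
Hence $V_U\le-\beta M(v)+c_*|W(v)|$.

Put $z=\omega\sqrt{1-q}$ and $m=q\min(1,1/z)$. Lemma 3(iv) gives $\beta M(v)\ge m/6$, and Lemma 3(i) gives $|W(v)|\le13e^{-z^2/2}$.

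We claim that $e^{-z^2/2}\le2m$. If $q\ge1/2$, this follows from $e^{-z^2/2}\le\min(1,1/z)$. If $q<1/2$, then $e^{-z^2/2}\le\sqrt\epsilon\le10/\omega^3\le m$. For small $c_*$ we conclude that
$$V_U\le-m/12\le-q/(12\omega).$$

The four cases prove the first assertion. For the second, fix $\alpha$ and $\beta$. Outside Case 1, (9) gives $|q-s|\le3\epsilon$. For large $n$, Case 2 is then impossible, and $\epsilon^{1-q}=(1+o(1))\epsilon^{1-s}$. Each of Cases 1, 3 and 4 thus yields a member with expected score at most $-c\epsilon^{1-s}=-c(\ln n/n)^\kappa$. □

**Theorem 4.** *The local rule $r^*$ is exact for every $N\ge2$. For each $\alpha,\beta\in(0,1)$ there is $c>0$ such that, for every $N\ge2$,*
$$\gamma_N(r^*)\ge c\,(\ln N/N)^\kappa .$$
*From any profile, a perfect profile can be reached by at most $2N$ unilateral moves, each gaining at least this amount.*

*Proof.* At a perfect profile, the members of group 1 have positive expected score, by (3) and Lemma 4. A member of group 0 would have negative expected score after joining them. Both perfect profiles are therefore strict equilibria.

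At an imperfect profile there are three possibilities.

- Group 1 is empty. Any sensor gains $1/6$ by joining it.
- Group 1 is nonempty and homogeneous. Some sensor of the same type is outside it, and gains at least $\min(\alpha,\beta)^2/6$ by joining (Lemma 4).
- Group 1 is mixed. Some member gains by leaving (Lemma 5).

This proves exactness. In the third case, a large group has a member who gains at least $c(\ln N/N)^\kappa$, because $\ln n/n$ is decreasing for $n\ge3$. Only finitely many smaller sizes and compositions remain. Each offers a positive gain that does not depend on $N$, so decreasing $c$ covers them all.

For the last assertion, let members leave group 1 until it is no longer mixed, and then let sensors join until the profile is perfect. Each phase takes at most $N$ moves. □

**Corollary.** *For fixed $0<p_U<1/2<p_R<1$, the optimal gap is $\Theta((\ln N/N)^\kappa)$, both among sound local rules and among exact local rules.*

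## V. Examples

*a) The environments of [1]:* Table I evaluates the results at four parameter pairs used in the experiments of [1]. The entries are asymptotic orders, not simulation results. We have not optimized $n_*$ and $c_*$, and we claim no advantage at any particular network size.

| $(p_R,p_U)$ | Gap of the rule of [1] | Optimal gap of a sound local rule |
|---|---|---|
| $(0.8,\,0.1)$ | $N^{-1}$ | $(\ln N/N)^{0.26}$ |
| $(0.8,\,0.2)$ | $N^{-1}$ | $(\ln N/N)^{0.32}$ |
| $(0.7,\,0.2)$ | $N^{-1}$ | $(\ln N/N)^{0.38}$ |
| $(0.75,\,0.45)$ | $N^{-1}$ | $(\ln N/N)^{0.475}$ |

TABLE I. Order of the incentive gap.

*b) Rewarding agreement is not enough:* Suppose that a rule's reward, averaged over the sensor's own two possible readings, is the same in both groups whenever $n_0,n_1\ge1$. This holds for the rule of [1] and for agreement with the group majority under fair tie-breaking. Then $f=0$ in the proof of Lemma 2, and the gap is $O(N^{-1/2})$. Every such rule is polynomially worse than $r^*$.

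*c) The hardest population:* The balanced profile has $N_Rp_R+N_Up_U=N/2+O(1)$, where $N_R$ and $N_U$ count the two types. It lies on the border between informative and deceptive environments. This border comes into play once the condition of [2], [3] is dropped, as it is in [1].

*d) Anonymity is needed:* Suppose that sensor 1 may serve as a permanent reference. Pay it a constant. Pay any other sensor $i$ the reward $1$ when the statements $a_i=a_1$ and $x_i=x_1$ are both true or both false, and $0$ otherwise. Only the perfect profiles are pure equilibria, and the gap is at least $\min(\alpha,\beta)^2$. The decay in Theorem 3 is therefore a cost of treating all sensors alike.

## VI. Conclusion

We have determined how far the uniqueness theorem of [1] can be strengthened by a bounded, anonymous, one-round reward that uses only the readings of a sensor's own group. If both correct labelings must remain equilibria for all reliability levels, the gap can be raised from order $1/N$ to order $(\ln N/N)^\kappa$ and no further.

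Two questions remain open. For rules that see both groups, our bounds place the optimal gap between $\Omega((\ln N/N)^\kappa)$ and $O(N^{-\kappa/5})$, but do not determine its exponent. Also, Theorem 4 provides short improvement paths, but we have not analyzed learning automata in the new game.
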